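\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Reg}}
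\newcommand{\law}{\xrightarrow{\mathcal{L}}}

\title[Optimizing an extrapolated tail risk]{Optimizing an extrapolated tail risk: a chi-square law for the gradient and a cube-root law for the value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The extrapolation scheme of Deo and Murthy estimates both the Conditional Value-at-Risk (CVaR) of a heavy-tailed portfolio and its gradient from the $k$ largest losses. We ask whether the two estimates lead to the same portfolio, and show that they do not. Following the gradient gives a relative excess CVaR of order $1/k$, with a chi-square limit that does not depend on the dependence between the assets. Minimizing the value gives an excess of order $k^{-2/3}$. Moreover, the local minimizers of the value become dense in an explicit region of fixed size. Finally, minimizing the product of the $k$ largest losses improves on both rules. It needs no finite variance, and no rule has a smaller worst-case constant.
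\end{abstract}
\maketitle

\section{Introduction}
A portfolio chosen to minimize Conditional Value-at-Risk (CVaR) at a small tail probability $\beta$ rests on the few observations that reach that tail. Let $\bX\in\Real^d_+$ be the vector of asset losses, let $\bt$ be a vector of weights, and let $v_u(\bt)$ be the $(1-u)$-quantile of $\bt\tr\bX$. The objective is
\[
C_\beta(\bt):=\frac1\beta\int_0^\beta v_u(\bt)\,du .
\]
For heavy-tailed $\bX$, Deo and Murthy \cite{DM} work at a larger tail probability $\beta_0=k/n$ and extrapolate, in the manner of Weissman \cite{Weissman}. Given i.i.d.\ data $\bX_1,\ldots,\bX_n$, put $L_i(\bt)=\bt\tr\bX_i$, and let $L_{(1)}(\bt)\ge\cdots\ge L_{(n)}(\bt)$ be the ordered losses. Their data-driven algorithm returns a value and a gradient,
\begin{align}
\tilde C(\bt)&=(\beta_0/\beta)^{\hat\xi(\bt)}\,\frac1k\sum_{i=1}^kL_{(i)}(\bt),\label{eq:value}\\
\tilde\nabla C(\bt)&=(\beta_0/\beta)^{\hat\xi(\bt)}\,\frac1k\sum_{i=1}^n\bX_i\,\ind\big(L_i(\bt)\ge L_{(k+1)}(\bt)\big),\label{eq:gradient}
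\end{align}
where $\hat\xi(\bt)=k^{-1}\sum_{i\le k}\log\big(L_{(i)}(\bt)/L_{(k+1)}(\bt)\big)$ is the Hill estimator \cite{Hill}.

The vector \eqref{eq:gradient} is not the gradient of \eqref{eq:value}, because it ignores the variation of $\hat\xi(\bt)$. This looks harmless, since all portfolios with positive weights share one tail index $\alpha$ and $\hat\xi(\bt)$ estimates the constant $1/\alpha$. We ask whether it is harmless for the decision. Do the two outputs lead to the same portfolio, and how much does each lose? We measure the loss by the \emph{regret} over a feasible set $\Theta$,
\[
\Reg_\beta(\bt):=\frac{C_\beta(\bt)}{\min_{\Theta}C_\beta}-1 .
\]
With $\Lambda:=\log(\beta_0/\beta)$, the answer has three parts.
\begin{itemize}
\item[1)] For $\alpha>2$, every stationary point of the gradient \eqref{eq:gradient} satisfies
\[
k\,\Reg_\beta\law\frac{\alpha-1}{2\alpha(\alpha-2)}\,\chi^2_{d-1}.
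\]
Neither the dependence between the assets nor the target level enters the limit (Theorem \ref{thm:chi}).
\item[2)] The global minimizer of the value \eqref{eq:value} has regret of exact order $(\Lambda^2/k)^{2/3}$, and we identify its limit law (Theorem \ref{thm:cube}). Local minimizers need not even be consistent. They become dense in an explicit open set, which is the whole interior of $\Theta$ if $\Lambda\to\infty$ (Theorem \ref{thm:local}).
\item[3)] For every $\alpha>1$, every local minimizer of the product $L_{(1)}(\bt)\cdots L_{(k)}(\bt)$ satisfies
\[
k\,\Reg_\beta\law\frac{1}{2(\alpha-1)}\,\chi^2_{d-1}.
\]
This is strictly smaller than the limit in 1). No rule does better in the worst case, even if $\alpha$ is known and extrapolation is exact (Theorem \ref{thm:lower}). The product also gives confidence regions for the optimal portfolio, as a likelihood does in Wilks' theorem \cite{Wilks}.
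\end{itemize}
The optimization experiments in \cite{DM} use gradient descent with \eqref{eq:gradient}, so our results support that choice.

Earlier guarantees for extrapolated portfolios concern consistency, bias, or the error in the estimated risk. Mainik and R\"uschendorf \cite{MR} prove asymptotic normality for an estimate of the limiting objective, and consistency for its minimizer. Pardhi and Deo \cite{PD} prove asymptotic optimality for a robust extrapolated portfolio, expand its population optimality gap, and give a central limit theorem for the optimal value. The sampling error of CVaR portfolios at a fixed level is studied in \cite{CKP,ELV}, and a limit law for the regret of heavy-tailed minimum-variance portfolios appears in \cite{Fonseca}. To our knowledge, limit laws and a sharp lower bound for the regret of an extrapolated CVaR portfolio are new.

Part 2) has precedents outside extrapolation. Minimizing a sample quantile leads to cube-root asymptotics, as in least median of squares regression, and our proof of Theorem \ref{thm:cube} follows the scheme of Kim and Pollard \cite{KP}. Sample Value-at-Risk is known to have many local minima \cite{GP}, and extreme value estimators of CVaR can fail to be subadditive \cite{ACJP}. We show that the quantile inside the Hill estimator governs the minimization of \eqref{eq:value}, and we locate the resulting local minima.

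Section \ref{sec:grad} treats the gradient and the optimal rule, Section \ref{sec:value} treats the value, and Section \ref{sec:ex} gives examples. The theorems are proved in Section \ref{sec:proofs}, and the intermediate results in the appendix.

\textbf{Notation.} Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\one=(1,\ldots,1)$. We write $T=\{\bh:\one\tr\bh=0\}$, and $\Pi$ for the orthogonal projection onto $T$. The \emph{direction} of $\bx$ is $\bx/\|\bx\|_1$. The arrow $\law$ denotes convergence in law. The constant $K$ may change from line to line, but does not depend on $n$, $\beta$ or $\bt$. Estimators are measurable selections, and suprema are understood in outer probability where needed.

\section{Optimizing with the extrapolated gradient}\label{sec:grad}
Fix $d\ge2$. Let $\Theta$ be a compact convex subset of $\{\bt\in\Real^d_{++}:\one\tr\bt=1\}$ whose interior $\Theta^\circ$, relative to that hyperplane, is nonempty. Let $\bX$ take values in $\Real^d_+\setminus\{\boldsymbol 0\}$.

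\begin{assumption}\label{as:rv}
$\bX$ is regularly varying with index $\alpha=1/\xi>1$ and spectral measure $S$ on the unit simplex. The support of $S$ spans $\Real^d$, and
\[
N(\bt):=\Big(\int(\bt\tr\bs)^\alpha S(d\bs)\Big)^{1/\alpha}
\]
attains its minimum over $\Theta$ at a point $\bt^*\in\Theta^\circ$.
\end{assumption}

The function $N^\alpha$ is the extreme risk index of \cite{MR}. Define
\[
S_{\bt}(d\bs)=\frac{(\bt\tr\bs)^\alpha}{N(\bt)^\alpha}S(d\bs),\qquad
\bW(\bt,\bx)=\frac{\bx}{\bt\tr\bx},
\]
and let $\bW_{\bt}=\bW(\bt,\bs)$ with $\bs$ drawn from $S_{\bt}$. Differentiation under the integral gives
\begin{equation}\label{eq:hess}
\bg(\bt):=\nabla\log N(\bt)=E\bW_{\bt},\qquad
\frac{\nabla^2N(\bt)}{N(\bt)}=(\alpha-1)\operatorname{Cov}(\bW_{\bt}).
\end{equation}
The covariance is positive definite on $T$. Indeed, if $\bh\in T$ and $\bh\tr\bW_{\bt}=c$ almost surely, then $\bh-c\bt$ is orthogonal to the support of $S$, which forces $\bh=\boldsymbol0$. Hence $N$ is strongly convex on $\Theta$. Since $\bt\tr\bg(\bt)=1$, optimality gives $\bg(\bt^*)=\one$. We write $\bW_*=\bW_{\bt^*}$ and $\Sigma=\operatorname{Cov}(\Pi\bW_*)$, viewed as an invertible operator on $T$.

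The second assumption is a local form of regular variation. It is verified for standard models in Section \ref{sec:ex}.

\begin{assumption}\label{as:local}
\textnormal{(a)} The quantile $v_u(\bt)$ is continuously differentiable in $(u,\bt)$ for small $u$ and for $\bt$ near $\Theta$. As $u\to0$, we have $\xi_u(\bt):=-u\,\partial_u\log v_u(\bt)\to\xi$ uniformly on $\Theta$, and
\[
A(u):=\sup_{u'\le u,\ \bt\in\Theta}\|\nabla\log v_{u'}(\bt)-\bg(\bt)\|\to0 .
\]
\textnormal{(b)} For each $\bt\in\Theta$, a version of the conditional law of the direction of $\bX$ given $\bt\tr\bX=y$ converges weakly to $S_{\bt}$ as $y\to\infty$.
\end{assumption}

Throughout, $k$ and $\beta\le\beta_0=k/n$ depend on $n$, with $k\to\infty$ and $\beta_0\to0$. For the limit laws we also require that the bias in the gradient be negligible:
\begin{equation}\label{eq:bias}
\sqrt k\,A(2\beta_0)\to0 .
\end{equation}
This holds whenever $k$ grows slowly enough. No rate is imposed on $\xi_u-\xi$, which governs the bias of the Hill estimator.

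\subsection{A chi-square law for stationary portfolios}
It is convenient to treat all power means of the largest losses together:
\[
\hat M_p(\bt)=\Big(\frac1k\sum_{i=1}^kL_{(i)}(\bt)^p\Big)^{1/p}\quad(p>0),\qquad
\hat M_0(\bt)=\Big(\prod_{i=1}^kL_{(i)}(\bt)\Big)^{1/k}.
\]
Call a nonempty index set $I$ \emph{admissible at} $\bt$ if it contains every $i$ with $L_i(\bt)>L_{(k+1)}(\bt)$ and no $i$ with $L_i(\bt)<L_{(k+1)}(\bt)$. Put
\[
\hat\bg_{p,I}(\bt)=\frac{\sum_{i\in I}L_i(\bt)^p\,\bW(\bt,\bX_i)}{\sum_{i\in I}L_i(\bt)^p}.
\]
We call $\hat\bt\in\Theta$ \emph{$p$-stationary} if, for every $\bt\in\Theta$, some $I$ admissible at $\hat\bt$ satisfies $(\bt-\hat\bt)\tr\hat\bg_{p,I}(\hat\bt)\ge0$.

The function $\log\hat M_p$ is the maximum, over sets $I$ of size $k$, of smooth functions with gradients $\hat\bg_{p,I}$. The maximizing sets are admissible, so every local minimizer of $\hat M_p$ is $p$-stationary. The vector \eqref{eq:gradient} is a positive multiple of $\hat\bg_{1,I}$ for the largest admissible $I$. Thus $1$-stationarity is the first-order condition for \eqref{eq:gradient}, with allowance for its jumps at ties.

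\begin{theorem}\label{thm:chi}
Let Assumptions \ref{as:rv} and \ref{as:local} and condition \eqref{eq:bias} hold. Fix $0\le p<\alpha/2$ and let $\hat\bt_p$ be any $p$-stationary point. Then
\begin{equation}\label{eq:chi}
2(\alpha-1)\,k\,\Reg_\beta(\hat\bt_p)\law\kappa_p\,\chi^2_{d-1},\qquad
\kappa_p:=1+\frac{p^2}{\alpha(\alpha-2p)} .
\end{equation}
Moreover, if $\bt_\beta$ minimizes $C_\beta$ over $\Theta$, then
\begin{equation}\label{eq:insample}
\log\hat M_p(\bt_\beta)-\log\hat M_p(\hat\bt_p)=\Reg_\beta(\hat\bt_p)+o_P(1/k).
\end{equation}
\end{theorem}

The spectral measure disappears from \eqref{eq:chi} because of \eqref{eq:hess}. The covariance of $\bW_*$ determines the noise in the gradient, and the same matrix determines the curvature of the objective. The Hill estimator at a fixed portfolio is consistent, so the case $p=0$ has the following immediate consequence.

\begin{corollary}\label{cor:wilks}
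Under the conditions of Theorem \ref{thm:chi}, let $\hat\alpha=1/\hat\xi(\bt')$ for a fixed $\bt'\in\Theta$. Then
\[
2(\hat\alpha-1)\sum_{i=1}^k\log\frac{L_{(i)}(\bt_\beta)}{L_{(i)}(\hat\bt_0)}\law\chi^2_{d-1}.
\]
\end{corollary}

Sublevel sets of $\hat M_0$ are therefore asymptotic confidence regions for $\bt_\beta$. They need no estimate of $S$ or $\Sigma$.

\subsection{The best possible constant}
The factor $\kappa_p$ is smallest at $p=0$. The ratio $\kappa_1/\kappa_0$ is $4/3$ at $\alpha=3$, is $9/5$ at $\alpha=5/2$, and diverges as $\alpha\downarrow2$. We now compare $\hat\bt_0$ with arbitrary rules. Let $\mathcal E_n$ be the set of laws of $\bX$ for which extrapolation is exact, meaning that
\[
C_u(\bt)=(\beta_0/u)^{\xi}\,C_{\beta_0}(\bt)<\infty\qquad\text{for all }u\le\beta_0,\ \bt\in\Theta .
\]

\begin{theorem}\label{thm:lower}
Fix $\alpha>1$. Let $\check\bt_n\in\Theta$ be any estimator based on $\bX_1,\ldots,\bX_n$, possibly using $\alpha$. For every $x>0$,
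\[
\liminf_{n\to\infty}\ \sup_{P\in\mathcal E_n}P\big(2(\alpha-1)\,k\,\Reg_\beta(\check\bt_n)>x\big)\ \ge\ P(\chi^2_{d-1}>x).
\]
\end{theorem}

The proof uses local parametric families in $\mathcal E_n$, and shows that $\hat\bt_0$ keeps the limit \eqref{eq:chi} along each of them. In this sense $\hat\bt_0$ is asymptotically minimax. The bound is a worst case over spectral measures, and does not exclude an improvement for a particular one.

\section{Optimizing the extrapolated value}\label{sec:value}
Taking logarithms in \eqref{eq:value} gives
\begin{equation}\label{eq:split}
\log\tilde C(\bt)=\log\hat M_1(\bt)+\Lambda\log\hat M_0(\bt)-\Lambda\log L_{(k+1)}(\bt).
\end{equation}
The slopes of the first two terms are averages over $k$ observations. The slope of the last term comes from a single observation, whose identity changes as $\bt$ moves.

\subsection{The global minimizer}
Let $\mathbb B$ be the centred continuous Gaussian process on $T$ with
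\[
\mathbb B(\boldsymbol0)=0,\qquad E\big(\mathbb B(\bh)-\mathbb B(\bh')\big)^2=E\big|(\bh-\bh')\tr\bW_*\big| .
\]

\begin{theorem}\label{thm:cube}
Let Assumptions \ref{as:rv} and \ref{as:local} and condition \eqref{eq:bias} hold with $\alpha>2$. Suppose that $\liminf\Lambda>0$ and $\Lambda^2/k\to0$. Almost surely, $\bh\tr\Sigma\bh+\mathbb B(\bh)$ has a unique minimizer $\bH\in T$, and $\bH\neq\boldsymbol0$. If $\tilde\bt$ minimizes $\tilde C$ over $\Theta$, then
\[
\Big(\frac{k}{\Lambda^2}\Big)^{2/3}\Reg_\beta(\tilde\bt)\law\Big(\frac{2}{\alpha^2(\alpha-1)}\Big)^{1/3}\bH\tr\Sigma\bH .
\]
\end{theorem}

In the regime $\beta_0/\beta\to c\in(1,\infty)$ of \cite{DM}, minimizing the value thus loses a factor of order $k^{1/3}$ against following the gradient.

\subsection{Local minimizers}
Suppose that $\Lambda\to\Lambda_\infty\in(0,\infty]$, and put $\gamma=1+1/\Lambda_\infty$. Let $\mathcal U$ be the set of $\bt\in\Theta^\circ$ for which $\gamma\,\Pi\bg(\bt)$ lies in the interior, relative to $T$, of the convex hull of the support of $\Pi\bW_{\bt}$. The mean of a nondegenerate random vector is interior to the convex hull of its support. So $\mathcal U$ is an open neighbourhood of $\bt^*$, and $\mathcal U=\Theta^\circ$ if $\Lambda_\infty=\infty$.

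\begin{theorem}\label{thm:local}
Let Assumptions \ref{as:rv} and \ref{as:local} and condition \eqref{eq:bias} hold with $\alpha>2$.
\begin{itemize}
\item[(i)] Every fixed open subset of $\Theta^\circ$ that meets $\mathcal U$ contains a local minimizer of $\tilde C$ with probability tending to one.
\item[(ii)] For each $\epsilon>0$, with probability tending to one, every local minimizer $\bt\in\Theta^\circ$ of $\tilde C$ satisfies $\min_jg_j(\bt)>(1+\Lambda_\infty)^{-1}-\epsilon$.
\item[(iii)] If the support of $S$ contains the $d$ coordinate vectors, then the two descriptions match:
\[
\mathcal U=\Big\{\bt\in\Theta^\circ:\ \min_jg_j(\bt)>\frac1{1+\Lambda_\infty}\Big\}.
\]
\end{itemize}
\end{theorem}

The regret of a fixed $\bt\ne\bt^*$ tends to $N(\bt)/N(\bt^*)-1>0$. Local optimality for $\tilde C$ therefore does not imply consistency. This is not caused by nonconvexity alone: $\hat M_0$ is also nonconvex, yet all its local minimizers obey \eqref{eq:chi}. The basins that we construct are small, and we make no claim about which of them trap a given numerical method.

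\begin{remark}
The value can be repaired by computing the Hill estimator once, at a fixed portfolio. The extrapolation factor is then constant in $\bt$, and Theorem \ref{thm:chi} applies with $p=1$.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Models satisfying the assumptions}
In both models below, $\bX$ has a density $f$, and $\bar F(\bw)=P(\bw\tr\bX>1)$ has a continuous gradient $\|\bw\|^{-1}\int_{\bw\tr\bx=1}\bx f(\bx)$, the integral being with respect to surface measure. Suppose that, for some $c_0,\delta>0$,
\begin{equation}\label{eq:check}
\partial_j\bar F(\bw)=c_0\,\partial_jN^\alpha(\bw)\,\big(1+O(\|\bw\|^\delta)\big),\qquad j=1,\ldots,d,
\end{equation}
as $\bw\to\boldsymbol0$ in a closed conic neighbourhood of $\Theta$ within the open orthant. Implicit differentiation of $\bar F(\bt/v_u(\bt))=u$ then gives Assumption \ref{as:local}(a) with $A(u)=O(u^{\delta\xi})$. Hence \eqref{eq:bias} holds if $k=o(n^{2\delta/(2\delta+\alpha)})$.

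First let $f$ be continuous on $\Real^d_+$, with $f(\bx)=\varphi(\bx)(1+O(\|\bx\|^{-\delta}))$ at infinity. Here $\varphi$ is positive, continuous and homogeneous of degree $-d-\alpha$. This covers the multivariate Pareto law of the second kind and the absolute values of a multivariate $t$ vector. Substituting the expansion on the hyperplane $\bw\tr\bx=1$ gives \eqref{eq:check} and Assumption \ref{as:local}(b). The measure $S$ has full support.

Next let the components be independent, with $P(X_j>x)=x^{-\alpha}$ for $x\ge1$. Split the hyperplane according to which $w_jx_j$ is largest, and integrate over the other coordinates. Put $Y_j=\sum_{i\ne j}w_iX_i$. On the $j$th piece $1-Y_j\ge1/d$, so the density of $w_jX_j$ at $1-Y_j$ is $\alpha w_j^\alpha(1+O(Y_j))$. This piece contains $\{Y_j<1/2\}$, and $EY_j=O(\|\bw\|)$. We obtain \eqref{eq:check} with $\delta=1$, and Assumption \ref{as:local}(b) with $S$ uniform on the coordinate vectors.

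\subsection{Independent Pareto losses}
Take independent components with $\alpha=3$ and $\beta_0=20\beta$, as in the first experiment of \cite{DM}. Suppose that $\Theta^\circ$ contains the equally weighted portfolio $\bt^*$ and the portfolios named below. The limit of $k\,\Reg_\beta$ is $\chi^2_{d-1}/3$ for the gradient rule and $\chi^2_{d-1}/4$ for the product rule. For $d=2$, the limit in Theorem \ref{thm:cube} is $9^{-1/3}Z^2$. Here $Z$ has Chernoff's law \cite{Chernoff}: it minimizes $t^2+B(t)$ for a standard two-sided Brownian motion $B$.

Since $g_j(\bt)=\theta_j^2/\sum_i\theta_i^3$, local minimizers of $\tilde C$ become dense where
\[
\sum_i\theta_i^3<(1+\log20)\min_j\theta_j^2 .
\]
For $d=2$ this is approximately $0.303<\theta_1<0.697$. For $d=100$ it includes the portfolio with $\theta_1=0.064$ and all other weights equal. The limiting CVaR of that portfolio is $51\%$ above the minimum.

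\section{Proofs of the theorems}\label{sec:proofs}
We first state four intermediate results, which are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:regret}
Uniformly in $\beta\le\beta_0$ and $\bt\in\Theta$, we have $\|\bt_\beta-\bt^*\|=o(k^{-1/2})$ and
\[
\log(1+\Reg_\beta(\bt))=\log\frac{N(\bt)}{N(\bt^*)}+o(k^{-1/2})\|\bt-\bt^*\|+o(1/k).
\]
Also, if $\bt^*+\bh\in\Theta$, then $\log\big(N(\bt^*+\bh)/N(\bt^*)\big)$ is at least $\|\bh\|^2/K$ and equals $\frac{\alpha-1}2\bh\tr\Sigma\bh+O(\|\bh\|^3)$.
\end{lemma}

Next we put each loss on a uniform scale. Let
\[
u(\bt,\bx)=P(\bt\tr\bX>\bt\tr\bx),\qquad U_i(\bt)=u(\bt,\bX_i)/\beta_0 .
\]
For small $u$, the quantile $v_u(\bt)$ is continuous and strictly decreasing. So for bounded $t$ and large $n$, we have $P(U_i(\bt)\le t)=t\beta_0$, and $L_i(\bt)=v_{\beta_0U_i(\bt)}(\bt)$ on $\{U_i(\bt)\le t\}$.

\begin{lemma}\label{lem:rank}
As $\|\bx\|\to\infty$, uniformly on $\Theta$,
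\begin{equation}\label{eq:rank}
\nabla\log u(\bt,\bx)=-\alpha\big(\bW(\bt,\bx)-\bg(\bt)\big)+o(1).
\end{equation}
Moreover, $E[\bW(\bt,\bX)\mid u(\bt,\bX)=u]=\nabla\log v_u(\bt)$ for almost every small $u$.
\end{lemma}

The second assertion is the usual formula for the sensitivity of a quantile \cite{GLS}.

\begin{lemma}\label{lem:ep}
Let $0\le p<\alpha/2$ and $r_n(\bx)=\|\bx\|/v_{\beta_0}(\bt^*)$. Suppose that the functions $\bt\mapsto f_n(\bt,\bx)/r_n(\bx)^p$ are bounded and Lipschitz on $\Theta$, uniformly in $n$ and $\bx$. For $z=(\bt,t)\in\Theta\times[1/2,2]$, let $\mathbb G_n(z)$ be the sum $k^{-1/2}\sum_if_n(\bt,\bX_i)\ind(U_i(\bt)\le t)$ minus its mean. Write $\mathbb F_n$ for $\mathbb G_n$ when $p=0$ and $f_n=1$.
\begin{itemize}
\item[(a)] We have $\sup_z|\mathbb G_n(z)|=O_P(1)$. If $\delta_n\to0$, then
\[
\sup_{\|z-z'\|\le\delta_n}|\mathbb G_n(z)-\mathbb G_n(z')|=o_P(1).
\]
\item[(b)] If $D$ has diameter at most $\rho$, if $0<\delta\le\rho$, and if $k\delta\ge K\log(2\rho/\delta)$, then
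\[
E\sup_{z,z'\in D,\ \|z-z'\|\le\delta}|\mathbb F_n(z)-\mathbb F_n(z')|\le K\sqrt{\delta\log(2\rho/\delta)} .
\]
\end{itemize}
\end{lemma}

The next proposition describes the two kinds of terms in \eqref{eq:split}. Define $D_n(\bt)=\mathbb F_n(\bt,1)-\mathbb F_n(\bt^*,1)$ and
\[
\bz_n=\frac{1-p\xi}{\sqrt k}\sum_{i=1}^n\Big(\frac{L_i(\bt^*)}{v_{\beta_0}(\bt^*)}\Big)^p\,\Pi\bW(\bt^*,\bX_i)\,\ind(U_i(\bt^*)\le1).
\]

\begin{proposition}\label{prop:exp}
Let $0\le p<\alpha/2$. All error terms below are uniform over portfolios and admissible sets.
\begin{itemize}
\item[(a)] The vector $\sqrt k\,\Pi(\hat\bg_{p,I}(\bt)-\bg(\bt))$ is $O_P(1)$ on $\Theta$. On any sequence of balls shrinking to $\bt^*$, it equals $\bz_n+o_P(1)$. Further, $\bz_n\law\mathcal N(\boldsymbol0,\kappa_p\Sigma)$.
\item[(b)] For $\bt,\bt'\in\Theta$,
\[
\log\frac{\hat M_p(\bt')}{\hat M_p(\bt)}=\log\frac{N(\bt')}{N(\bt)}+O_P(k^{-1/2})\|\bt'-\bt\| .
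\]
On balls shrinking to $\bt^*$, the last term is $k^{-1/2}(\bz_n+o_P(1))\tr(\bt'-\bt)$.
\item[(c)] For $\bt\in\Theta$,
\begin{align*}
\log\frac{L_{(k+1)}(\bt)}{L_{(k+1)}(\bt^*)}={}&\log\frac{N(\bt)}{N(\bt^*)}+\frac{\xi+o_P(1)}{\sqrt k}D_n(\bt)\\
&+o_P(k^{-1/2})\|\bt-\bt^*\|+O_P\big(k^{-3/4}\sqrt{\log k}\big).
\end{align*}
\end{itemize}
\end{proposition}

\subsection{Proof of Theorem \ref{thm:chi}}
Write $\hat\bh=\hat\bt_p-\bt^*$. Strong convexity gives $\hat\bh\tr\bg(\hat\bt_p)\ge\|\hat\bh\|^2/K$. Stationarity, tested at $\bt=\bt^*$, gives an admissible $I$ with $\hat\bh\tr\hat\bg_{p,I}(\hat\bt_p)\le0$. Subtracting and using Proposition \ref{prop:exp}(a), we get $\|\hat\bh\|=O_P(k^{-1/2})$.

Thus $\hat\bt_p\in\Theta^\circ$ with probability tending to one. We may then test stationarity along both signs of each vector in a basis of $T$. The expansion in Proposition \ref{prop:exp}(a) is the same for every admissible set, so
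\[
\Pi\bg(\hat\bt_p)+k^{-1/2}\bz_n=o_P(k^{-1/2}).
\]
By \eqref{eq:hess} and $\bg(\bt^*)=\one$, we have $\Pi\bg(\bt^*+\bh)=(\alpha-1)\Sigma\bh+O(\|\bh\|^2)$ for $\bh\in T$. Therefore
\begin{equation}\label{eq:linear}
\sqrt k\,\hat\bh=-\frac{\Sigma^{-1}\bz_n}{\alpha-1}+o_P(1).
\end{equation}
Lemma \ref{lem:regret} now gives $2(\alpha-1)k\,\Reg_\beta(\hat\bt_p)=\bz_n\tr\Sigma^{-1}\bz_n+o_P(1)$, which proves \eqref{eq:chi}. Finally, $\bt_\beta-\bt^*=o(k^{-1/2})$, so Proposition \ref{prop:exp}(b) yields
\[
k\log\frac{\hat M_p(\bt_\beta)}{\hat M_p(\hat\bt_p)}
=-\frac{\alpha-1}2\,k\,\hat\bh\tr\Sigma\hat\bh-\sqrt k\,\bz_n\tr\hat\bh+o_P(1)
=\frac{\bz_n\tr\Sigma^{-1}\bz_n}{2(\alpha-1)}+o_P(1).
\]
This is \eqref{eq:insample}.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
We use the H\'ajek--Le Cam minimax theorem \cite[Theorem 3.11.5]{VW} in the following form. Suppose that the log-likelihood ratio of the parameter $\ba$ to $\boldsymbol0$ is $\ba\tr\Delta_n-\frac12\ba\tr\mathcal I\ba+o_P(1)$, where $\Delta_n\law\mathcal N(\boldsymbol0,\mathcal I)$ and $\mathcal I$ is invertible. Suppose also that $\sqrt k(\bt_{n,\ba}-\bt_{n,\boldsymbol0})\to c\,\ba$ for a constant $c$. Let $\ell\ge0$ have closed, convex, symmetric sublevel sets. Then every estimator satisfies
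\[
\sup_{F\text{ finite}}\liminf_n\max_{\ba\in F}E_{\ba}\,\ell\big(\sqrt k(\check\bt_n-\bt_{n,\ba})\big)\ge E\ell(\boldsymbol Z),\qquad\boldsymbol Z\sim\mathcal N(\boldsymbol0,c^2\mathcal I^{-1}).
\]

\noindent\textbf{\textit{Step 1: a family in $\mathcal E_n$.}}
Fix $\rho>1$ and $\bt^*\in\Theta^\circ$. Choose a random vector $\bW$ with $E\bW=\one$ and $\bW\tr\bt^*=1$, whose support spans $\Real^d$. Take the support so close to $\one$ that it lies in $\Real^d_{++}$ and that $\bt\tr\bw/\bt\tr\bw'<\rho^\xi$ for all $\bt\in\Theta$ and all $\bw,\bw'$ in it. Let $\bX=R\bW$, where $R$ is independent of $\bW$ and $P(R>r)=r^{-\alpha}$ for $r\ge1$. This law satisfies both assumptions, with $\bW_*$ distributed as $\bW$ and with $A(u)=0$ for small $u$.

For $\ba\in T$ and large $n$, let $P_{n,\ba}$ have density
\[
1+k^{-1/2}\,\ba\tr\bW\ \ind\big(R>(\rho\beta_0)^{-\xi}\big)
\]
with respect to this law. It integrates to one because $E\ba\tr\bW=0$. Put
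\[
N_{n,\ba}(\bt)^\alpha=E\big[(\bt\tr\bW)^\alpha(1+k^{-1/2}\ba\tr\bW)\big].
\]
For $u\le\beta_0$, the event $\bt\tr\bX>N_{n,\ba}(\bt)u^{-\xi}$ forces $R>(\rho\beta_0)^{-\xi}$. Its probability under $P_{n,\ba}$ is therefore exactly $u$. Hence $P_{n,\ba}\in\mathcal E_n$, and its CVaR is proportional to $N_{n,\ba}$.

\noindent\textbf{\textit{Step 2: the bound.}}
At $\bt^*$, the projected gradient of $N_{n,\ba}^\alpha$ is $\alpha k^{-1/2}\Sigma\ba$. Its Hessian on $T$ is $\alpha(\alpha-1)\Sigma+o(1)$, and its third derivatives are bounded. By convexity, its minimizer $\bt_{n,\ba}$ satisfies
\[
\sqrt k(\bt_{n,\ba}-\bt^*)\to-\ba/(\alpha-1).
\]
On average $\rho k$ observations are tilted, and each tilt is $O(k^{-1/2})$. Expanding the logarithm gives the required likelihood expansion with $\mathcal I=\rho\Sigma$.

Take $x'>x$ and $\ell(\bh)=\ind((\alpha-1)^2\bh\tr\Sigma\bh>x')$. Then $E\ell(\boldsymbol Z)=P(\chi^2_{d-1}>\rho x')$. On the ellipsoid $(\alpha-1)^2k(\bt-\bt_{n,\ba})\tr\Sigma(\bt-\bt_{n,\ba})=x'$, Taylor's formula gives $2(\alpha-1)k\,\Reg_\beta(\bt)=x'+o(1)$. By convexity, this quantity exceeds $x$ everywhere outside the ellipsoid for large $n$. So the limit inferior in the theorem is at least $P(\chi^2_{d-1}>\rho x')$. Letting $x'\downarrow x$ and $\rho\downarrow1$ proves the theorem.

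\noindent\textbf{\textit{Step 3: the rule $\hat\bt_0$ along these families.}}
By contiguity, \eqref{eq:linear} with $p=0$ also holds under $P_{n,\ba}$. Under this law $\bz_n\law\mathcal N(\Sigma\ba,\Sigma)$. Hence $\sqrt k(\hat\bt_0-\bt_{n,\ba})\law\mathcal N(\boldsymbol0,(\alpha-1)^{-2}\Sigma^{-1})$, and \eqref{eq:chi} holds with $p=0$ for every $\ba$.\qed

\subsection{Proof of Theorem \ref{thm:cube}}
Let $\epsilon=(\Lambda^2/k)^{1/3}$, so that $\Lambda k^{-1/2}=\epsilon^{3/2}$. We have $\epsilon\to0$ and $\epsilon\ge k^{-1/3}/K$. In particular $k\epsilon\to\infty$ and $\Lambda k^{-3/4}\sqrt{\log k}=o(\epsilon^2)$. Put $B_n(\bh)=\epsilon^{-1/2}D_n(\bt^*+\epsilon\bh)$. By \eqref{eq:split} and Proposition \ref{prop:exp}(b,c), uniformly over $\bt^*+\epsilon\bh\in\Theta$,
\begin{equation}\label{eq:rescaled}
\frac1{\epsilon^2}\log\frac{\tilde C(\bt^*+\epsilon\bh)}{\tilde C(\bt^*)}
=\frac1{\epsilon^2}\log\frac{N(\bt^*+\epsilon\bh)}{N(\bt^*)}-(\xi+o_P(1))B_n(\bh)+o_P(1)(1+\|\bh\|).
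\end{equation}

\noindent\textbf{\textit{Step 1: the rate.}}
Lemma \ref{lem:ep}(b) with $\rho=\delta=2^{j+1}\epsilon$ gives $E\sup_{\|\bh\|\le2^j}|B_n(\bh)|\le K2^{j/2}$ for $j\ge0$. Summing over dyadic shells,
\begin{equation}\label{eq:growth}
E\sup_{\bh}\frac{|B_n(\bh)|}{1+\|\bh\|}\le K.
\end{equation}
So the right side of \eqref{eq:rescaled} is at least $\|\bh\|^2/K-O_P(1)(1+\|\bh\|)$. It is nonpositive at $\tilde\bh=(\tilde\bt-\bt^*)/\epsilon$, and hence $\tilde\bh=O_P(1)$.

\noindent\textbf{\textit{Step 2: the limit process.}}
The increment $B_n(\bh)-B_n(\bh')$ is a sum of $n$ i.i.d.\ centred terms, each a difference of two indicators divided by $\sqrt{k\epsilon}$. Its variance is $(\epsilon\beta_0)^{-1}$ times the probability that exactly one of $U_1(\bt^*+\epsilon\bh)$ and $U_1(\bt^*+\epsilon\bh')$ is at most $1$.

Write $U_1(\bt^*)=e^{\epsilon y}$. By \eqref{eq:rank}, only $y$ in a bounded interval contributes, and on that interval
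\[
\log U_1(\bt^*+\epsilon\bh)=\epsilon\big(y-\alpha\bh\tr\bW(\bt^*,\bX_1)+o(1)\big).
\]
The variable $y$ has density $\epsilon\beta_0e^{\epsilon y}$ there. By Assumption \ref{as:local}(b) and dominated convergence, the variance tends to
\[
\int P\big(y\text{ lies between }\alpha\bh\tr\bW_*\text{ and }\alpha(\bh')\tr\bW_*\big)\,dy=\alpha E|(\bh-\bh')\tr\bW_*| .
\]
The summands are uniformly small, so the finite-dimensional laws of $B_n$ converge to those of $\sqrt\alpha\,\mathbb B$. Lemma \ref{lem:ep}(b), with $\rho$ and $\delta$ fixed multiples of $\epsilon$, gives asymptotic equicontinuity on bounded sets. Since $\mathbb B$ is symmetric, \eqref{eq:rescaled} converges in law, uniformly on compact sets, to
\[
V(\bh)=\frac{\alpha-1}2\bh\tr\Sigma\bh+\alpha^{-1/2}\mathbb B(\bh).
\]

\noindent\textbf{\textit{Step 3: the minimizer.}}
The bound \eqref{eq:growth} passes to the limit, so $V(\bh)\to\infty$ as $\|\bh\|\to\infty$. A continuous Gaussian process on a $\sigma$-compact metric space, whose increments all have positive variance, almost surely has at most one minimizer \cite[Lemma 2.6]{KP}. Thus $V$ has exactly one. It is not $\boldsymbol0$, because along a line $V$ is a parabola plus a Brownian motion.

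Tightness of $\tilde\bh$, convergence on compact sets and uniqueness of the limiting minimizer imply $\tilde\bh\law\arg\min V$ \cite[Theorem 3.2.2]{VW}. For $c>0$, the process $\mathbb B(c\,\cdot)$ has the law of $\sqrt c\,\mathbb B$. Taking $c^3=4/(\alpha(\alpha-1)^2)$ shows that $\bH$ is unique and nonzero, and that $\arg\min V$ has the law of $c\bH$. Lemma \ref{lem:regret} now gives
\[
\epsilon^{-2}\Reg_\beta(\tilde\bt)\law\frac{\alpha-1}2c^2\,\bH\tr\Sigma\bH ,
\]
which is the stated limit.\qed

\subsection{Proof of Theorem \ref{thm:local}}
We describe a configuration of observations near rank $k+1$ that creates a local minimum close to a given portfolio. We then show that, among many portfolios, at least one has this configuration.

\noindent\textbf{\textit{Step 1: choice of directions.}}
Let $\bt_0\in\mathcal U$ lie in the given open set. There are distinct $\bs_1,\ldots,\bs_m$ in the support of $S$ such that $\gamma\Pi\bg(\bt_0)$ is interior to the convex hull of the points $\Pi\bW(\bt_0,\bs_j)$. By continuity we can choose $\eta>0$, a closed ball $B_0$ around $\bt_0$ inside the given set, and disjoint open neighbourhoods $O_j$ of the $\bs_j$ with $S(\partial O_j)=0$, such that
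\begin{equation}\label{eq:surround}
\max_{j\le m}\bh\tr\big(\gamma\bg(\bt)-\bW(\bt,\bx_j)\big)\ge2\eta\|\bh\|
\end{equation}
whenever $\bt\in B_0$, $\bh\in T$, and each $\bx_j$ has direction in $O_j$. There is also $q>0$ with $S_{\bt}(O_j)\ge q$ for all $j$ and all $\bt\in B_0$. Let $K_0$ be a Lipschitz constant of $\bt\mapsto\log\bt\tr\bx$ on $\Theta$ that is valid for all $\bx$. Put $\eta'=\min\{1/2,\eta/(4K_0)\}$.

\noindent\textbf{\textit{Step 2: a configuration that creates a minimum.}}
Fix $\bt\in B_0$. Rank the observations by decreasing loss at $\bt$, and let $U_{(1)}\le U_{(2)}\le\cdots$ be the corresponding values of $U_i(\bt)$. For each fixed integer $j$, we have $U_{(k+j)}\to1$ in probability. Let $G(\bt)$ be the event that the observations of ranks $k-m+2,\ldots,k+1$ have one direction in each $O_j$, and that
\[
U_{(k+1)}-U_{(k-m+2)}\le\eta'\,(U_{(k+2)}-U_{(k+1)}).
\]
Put $r=(2K_0)^{-1}\log\big(L_{(k+1)}(\bt)/L_{(k+2)}(\bt)\big)$. Then $r=o_P(1)$, and $r>0$ with probability tending to one. By Assumption \ref{as:local}(a), spacings of the log-losses near rank $k$ are $\xi+o_P(1)$ times the spacings of the $U_{(i)}$. So on $G(\bt)$, outside an event of vanishing probability, the $m$ selected log-losses lie within $\eta r$ of $\log L_{(k+1)}(\bt)$.

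Let $\bh\in T$ with $\|\bh\|=r$. In moving from $\bt$ to $\bt+\bh$, each log-loss changes by at most $K_0r$. The top $k+1$ observations therefore remain on top, and $L_{(k+1)}(\bt+\bh)$ is the least of their losses. Call the selected observations $\bx_1,\ldots,\bx_m$. Since $\log(1+t)\le t$,
\[
\log\frac{L_{(k+1)}(\bt+\bh)}{L_{(k+1)}(\bt)}\le\eta r+\min_j\bh\tr\bW(\bt,\bx_j).
\]
Combining this with \eqref{eq:split}, Proposition \ref{prop:exp}(b) and \eqref{eq:surround}, we obtain, uniformly over $\|\bh\|=r$,
\[
\frac1\Lambda\log\frac{\tilde C(\bt+\bh)}{\tilde C(\bt)}\ge\gamma\bh\tr\bg(\bt)-\min_j\bh\tr\bW(\bt,\bx_j)-\eta r-o_P(1)r\ge(\eta-o_P(1))r .
\]
Thus on $G(\bt)$, outside an event of vanishing probability, the continuous function $\tilde C$ has a local minimizer within distance $r$ of $\bt$.

\noindent\textbf{\textit{Step 3: the configuration occurs somewhere.}}
Fix integers $J\ge m$ and $M\ge2$. For a direction $\bs$, each level set of $\bt\mapsto\bt\tr\bs/N(\bt)$ meets a line in at most two points, because $N$ is strictly convex. These level sets are therefore Lebesgue null. By Fubini's theorem we can choose $\bt_1,\ldots,\bt_M\in B_0$ so that the ratios
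\[
\lambda_{ll'}(\bs)=\frac{\bt_{l'}\tr\bs/N(\bt_{l'})}{\bt_l\tr\bs/N(\bt_l)},\qquad l\ne l',
\]
differ from $1$ for $S$-almost every $\bs$. Write $G_l=G(\bt_l)$ and $E_l=\bigcap_{l'\ne l}G_{l'}^c$.

Fix $l$, and let $I_l$ be the set of indices of ranks $k-J+2,\ldots,k+1$ at $\bt_l$. Give each $i\in I_l$ a \emph{label}. It records which $O_j$, if any, contains the direction of $\bX_i$, and the signs of $\lambda_{ll'}-1$ at that direction for all $l'\ne l$. The label takes finitely many values and is an $S$-almost everywhere continuous function of the direction. Let $\mathcal H_l$ be the $\sigma$-field generated by $I_l$, the observations outside $I_l$, and the labels. We need two facts about it.

First, $E_l$ differs from an $\mathcal H_l$-measurable event with probability $o(1)$. To see this, note that $v_{\beta_0}(\bt_l)/v_{\beta_0}(\bt_{l'})\to N(\bt_l)/N(\bt_{l'})$. So for $i\in I_l$, the ratio $L_i(\bt_{l'})/v_{\beta_0}(\bt_{l'})$ is $1+o_P(1)$ times $\lambda_{ll'}$ at the direction of $\bX_i$. By Assumption \ref{as:local}(b), its limit law has no atom at $1$. The observations that determine $G_{l'}$, on the other hand, have losses $(1+o_P(1))v_{\beta_0}(\bt_{l'})$ at $\bt_{l'}$. With probability tending to one, each $i\in I_l$ therefore ranks above all of them or below all of them, as its label indicates. In that case $G_{l'}$ can be read from the labels and the observations outside $I_l$.

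Second, with $\pi_J=(\eta'/2)^m4^{-(J-m)}$, we have, uniformly over $E\in\mathcal H_l$,
\begin{equation}\label{eq:modify}
P(E\cap G_l)\ge\pi_J\big(P(E)-m(1-q)^J\big)-o(1).
\end{equation}
Indeed, condition on $I_l$ and the observations outside it. The $J$ remaining observations are then i.i.d., with the law of $\bX$ restricted to the window $U_{(k-J+1)}<U<U_{(k+2)}$ at $\bt_l$. Their relative positions in this window are uniform on $(0,1)$. By Assumption \ref{as:local}(b), the joint law of positions and labels is within $o_P(1)$, in total variation, of a product law. Under the product law, the labels come from directions drawn from $S_{\bt_l}$, independently of the positions.

Under that law, some $O_j$ is missed with probability at most $m(1-q)^J$. Otherwise, use the labels to choose one index for each $O_j$. With probability $\pi_J$, the chosen indices have positions in $((1-\eta')/2,1/2)$ and all others have positions in $(0,1/4)$. This implies $G_l$ and proves \eqref{eq:modify}.

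By the first fact, \eqref{eq:modify} applies to $E=E_l$. The events $E_l\cap G_l$ are disjoint, and each $E_l$ contains $\bigcap_{l'}G_{l'}^c$. Summing over $l$ gives
\[
\limsup_nP\Big(\bigcap_{l=1}^MG_l^c\Big)\le m(1-q)^J+\frac1{M\pi_J}.
\]
By Step 2, the right side also bounds the limiting probability that the given open set has no local minimizer. Letting $M\to\infty$ and then $J\to\infty$ proves (i).

\noindent\textbf{\textit{Step 4: parts (ii) and (iii).}}
Let $\bt\in\Theta^\circ$ and $\bh=\boldsymbol e_j-\bt$. Losses are nonnegative, so $L_{(k+1)}(\bt+t\bh)\ge(1-t)L_{(k+1)}(\bt)$ for small $t>0$. By \eqref{eq:split} and Proposition \ref{prop:exp}(b), the upper right derivative of $\log\tilde C$ along $\bh$ is at most
\[
(1+\Lambda)\big(g_j(\bt)-1+o_P(1)\big)+\Lambda=(1+\Lambda)\Big(g_j(\bt)-\frac1{1+\Lambda}+o_P(1)\Big),
\]
uniformly in $\bt$. This derivative is nonnegative at a local minimizer, which proves (ii).

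Under the hypothesis of (iii), the convex hull of the support of $\bW_{\bt}$ is the simplex $\{\bw\ge\boldsymbol0:\bt\tr\bw=1\}$. The map $\Pi$ is an affine bijection from $\{\bt\tr\bw=1\}$ onto $T$. The preimage of $\gamma\Pi\bg(\bt)$ is $\gamma\bg(\bt)-(\gamma-1)\one$. It is interior to the simplex exactly when every $g_j(\bt)$ exceeds $(\gamma-1)/\gamma=1/(1+\Lambda_\infty)$.\qed

\section{Conclusions}
An extrapolated CVaR and its extrapolated gradient can both be consistent and still lead to decisions of very different quality. The gradient gives a regret of order $1/k$, whose limit law depends only on the tail index and the number of assets. The value inherits the roughness of the threshold in the Hill estimator. Minimizing the product of the largest losses attains the best worst-case constant and uses no estimate of the tail index. Our results assume a fixed dimension, a spectral measure of full rank and an interior optimum. They do not cover assets with different tail indices, for which the limiting optimum lies on the boundary.

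\appendix
\section{Proofs of the intermediate results}\label{app}

\noindent\textbf{Proof of Lemma \ref{lem:regret}.}
The assertions about $N$ follow from \eqref{eq:hess}, strong convexity and $\Pi\bg(\bt^*)=\boldsymbol0$. Since $\|\nabla v_u\|\le Kv_u$, we may differentiate $C_\beta$ under the integral. This shows that $\nabla\log C_\beta$ is a weighted average of $\nabla\log v_u$ over $u\le\beta$. Hence
\[
\Big|\log\frac{C_\beta(\bt)}{C_\beta(\bt^*)}-\log\frac{N(\bt)}{N(\bt^*)}\Big|\le A(\beta_0)\|\bt-\bt^*\| .
\]
At $\bt=\bt_\beta$, quadratic growth of $\log N$ gives $\|\bt_\beta-\bt^*\|\le KA(\beta_0)$. It follows that $0\le\log(C_\beta(\bt^*)/C_\beta(\bt_\beta))\le KA(\beta_0)^2$. Now apply \eqref{eq:bias}.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:rank}.}
For large $\|\bx\|$, the number $u=u(\bt,\bx)$ is the solution of $\log v_u(\bt)=\log\bt\tr\bx$. The implicit function theorem gives
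\[
\nabla\log u(\bt,\bx)=-\frac{\bW(\bt,\bx)-\nabla\log v_u(\bt)}{\xi_u(\bt)},
\]
and \eqref{eq:rank} follows from Assumption \ref{as:local}(a).

Let $\psi$ be smooth, with compact support in a small interval $(0,u_0)$. Then $E\psi(u(\bt,\bX))=\int\psi$ does not depend on $\bt$. Put $\boldsymbol m(u)=E[\bW(\bt,\bX)\mid u(\bt,\bX)=u]-\nabla\log v_u(\bt)$. Differentiating along a feasible direction $\bh$ gives
\[
\int\psi'(u)\,\frac{u\,\bh\tr\boldsymbol m(u)}{\xi_u(\bt)}\,du=0 .
\]
The fraction is therefore almost everywhere constant. It is also $O(u)$, so it vanishes. Feasible directions span $T$, and $\bt\tr\boldsymbol m(u)=0$ by homogeneity of $v_u$. Thus $\boldsymbol m(u)=\boldsymbol0$ almost everywhere.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:ep}.}
We use the bracketing inequality \cite[Lemma 19.34]{vdV}. Let a class of functions have envelope $F$, $L_2$ norms less than $\sigma$, and $L_2$ bracketing numbers $N_{[\,]}$. Then the expected supremum of its empirical process is at most a universal constant times
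\begin{equation}\label{eq:bracket}
\int_0^\sigma\sqrt{1\vee\log N_{[\,]}(s)}\,ds+\sqrt n\,E[F;F>\sqrt n\,a],\qquad a=\frac{\sigma}{\sqrt{1\vee\log N_{[\,]}(\sigma)}} .
\end{equation}

The process $\mathbb G_n$ is the empirical process of $\phi_z(\bx)=\beta_0^{-1/2}f_n(\bt,\bx)\ind(u(\bt,\bx)\le t\beta_0)$. These functions and their differences have envelope $F=K\beta_0^{-1/2}r_n^p\,\ind(r_n\ge1/K)$. By regular variation and Karamata's theorem,
\begin{equation}\label{eq:moment}
E\big[r_n(\bX)^b;\ r_n(\bX)\ge1/K\big]=O(\beta_0)\qquad\text{for each }0\le b<\alpha .
\end{equation}
By \eqref{eq:rank}, $\log u(\cdot,\bx)$ is uniformly Lipschitz where $F(\bx)>0$. So for $z=(\bt,t)$,
\[
\sup_{\|z'-z\|\le\eta}|\phi_{z'}-\phi_z|\le K\eta F+F\,\ind\Big(\Big|\log\frac{u(\bt,\cdot)}{t\beta_0}\Big|\le K\eta\Big).
\]
It suffices to consider $\eta$ up to the diameter of the index set. The last event then has probability at most $K\eta\beta_0$, and $r_n\le K$ on it. The left side therefore has squared $L_2$ norm at most $K\eta$.

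Consider the differences $\phi_z-\phi_{z'}$ with $z,z'\in D$ and $\|z-z'\|\le\delta$. We may take $\sigma=K\sqrt\delta$. Covering $D$ by balls of radius $s^2/K$ gives $N_{[\,]}(s)\le(K\rho/s^2)^{2d}$ for $s\le\sigma$. Hence the integral in \eqref{eq:bracket} is at most $K\sqrt{\delta\log(2\rho/\delta)}$, and $a^2\ge\delta/(K\log(2\rho/\delta))$.

The event $F>\sqrt n\,a$ requires $Kr_n^p>\sqrt k\,a$. For $p=0$ it is empty under the condition in (b), which proves (b). For general $p$ and fixed $\delta$ and $\rho$, the second term of \eqref{eq:bracket} is at most $a^{-1}E[F^2;F>\sqrt n\,a]$. This tends to zero by \eqref{eq:moment} with $2p<b<\alpha$. Take $D$ to be the whole index set. Letting $n\to\infty$ and then $\delta\to0$ gives the equicontinuity in (a). Taking $\delta=\rho$, and noting that $\mathbb G_n$ has bounded variance at any one point, gives the uniform bound.\qed

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:exp}.}
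Let $\hat U(\bt)$ be the $(k+1)$th smallest of the $U_i(\bt)$. For $t\in[1/2,2]$,
\[
k^{-1}\#\{i:U_i(\bt)\le t\}=t+k^{-1/2}\mathbb F_n(\bt,t).
\]
The left side is at most $1$ for $t<\hat U(\bt)$ and exceeds $1$ for $t\ge\hat U(\bt)$. Lemma \ref{lem:ep}(a) thus gives $\sup_{\bt}|\hat U(\bt)-1|=O_P(k^{-1/2})$. Applying Lemma \ref{lem:ep}(b) with $\delta$ a large multiple of $k^{-1/2}$, we obtain the uniform Bahadur-type representation
\begin{equation}\label{eq:bahadur}
\hat U(\bt)=1-k^{-1/2}\mathbb F_n(\bt,1)+O_P\big(k^{-3/4}\sqrt{\log k}\big).
\end{equation}
The same bound applies to the jumps of $\mathbb F_n(\bt,\cdot)$. So the number of indices with $U_i(\bt)=\hat U(\bt)$ is $o_P(\sqrt k)$, uniformly in $\bt$.

(a) Put $\omega_i(\bt)=L_i(\bt)/v_{\beta_0}(\bt)$ and
\[
\boldsymbol Y_n(\bt,t)=k^{-1/2}\sum_{i=1}^n\omega_i(\bt)^p\,\Pi\big(\bW(\bt,\bX_i)-\bg(\bt)\big)\,\ind(U_i(\bt)\le t).
\]
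By Assumption \ref{as:local}(a), $v_{s\beta_0}(\bt)/v_{\beta_0}(\bt)\to s^{-\xi}$ uniformly in $\bt$. For any $\xi'>\xi$, this ratio is eventually at most $Ks^{-\xi'}$ on $(0,2]$. Lemma \ref{lem:rank} then gives
\[
\|E\boldsymbol Y_n(\bt,t)\|\le\sqrt k\,A(2\beta_0)\int_0^2\Big(\frac{v_{s\beta_0}(\bt)}{v_{\beta_0}(\bt)}\Big)^pds=o(1).
\]
Lemma \ref{lem:ep}(a) applies to each coordinate of $\boldsymbol Y_n$, and also to $f_n=\omega^p$. An admissible set differs from $\{i:U_i(\bt)\le\hat U(\bt)\}$ in $o_P(\sqrt k)$ indices, and each of them contributes a bounded summand. Therefore, uniformly,
\begin{gather*}
k^{-1/2}\sum_{i\in I}\omega_i(\bt)^p\,\Pi\big(\bW(\bt,\bX_i)-\bg(\bt)\big)=\boldsymbol Y_n(\bt,1)+o_P(1),\\
k^{-1}\sum_{i\in I}\omega_i(\bt)^p=\int_0^1s^{-p\xi}ds+o_P(1)=\frac1{1-p\xi}+o_P(1).
\end{gather*}
Dividing gives $\sqrt k\,\Pi(\hat\bg_{p,I}(\bt)-\bg(\bt))=(1-p\xi)\boldsymbol Y_n(\bt,1)+o_P(1)$. Since $\bz_n=(1-p\xi)\boldsymbol Y_n(\bt^*,1)$, the first two claims follow from Lemma \ref{lem:ep}(a).

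By Assumption \ref{as:local}(b) and dominated convergence, the covariance of $\boldsymbol Y_n(\bt^*,1)$ tends to $\Sigma\int_0^1s^{-2p\xi}ds$. The Lindeberg condition follows from \eqref{eq:moment}. So $\bz_n$ is asymptotically normal, with covariance $(1-p\xi)^2(1-2p\xi)^{-1}\Sigma=\kappa_p\Sigma$.

(b) The function $\log\hat M_p$ is Lipschitz. Its derivative in a direction $\bh$ equals $\bh\tr\hat\bg_{p,I}$ for some admissible $I$. Integrate (a) along the segment from $\bt$ to $\bt'$.

(c) With probability tending to one, $L_{(k+1)}(\bt)=v_{\beta_0\hat U(\bt)}(\bt)$ and $\hat U(\bt)\le2$ for all $\bt$. Changing first the portfolio and then the level, Assumption \ref{as:local}(a) gives
\begin{align*}
\log\frac{v_{\beta_0\hat U(\bt)}(\bt)}{v_{\beta_0\hat U(\bt)}(\bt^*)}&=\log\frac{N(\bt)}{N(\bt^*)}+O(A(2\beta_0))\|\bt-\bt^*\|,\\
\log\frac{v_{\beta_0\hat U(\bt)}(\bt^*)}{v_{\beta_0\hat U(\bt^*)}(\bt^*)}&=-(\xi+o_P(1))\big(\hat U(\bt)-\hat U(\bt^*)\big).
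\end{align*}
Add the two lines and use \eqref{eq:bias} and \eqref{eq:bahadur}.\qed

\begin{thebibliography}{99}
\bibitem{ACJP} Aichele, M., Cialenco, I., Jelito, D., \& Pitera, M. (2025). Coherent estimation of risk measures. arXiv:2510.05809.
\bibitem{CKP} Caccioli, F., Kondor, I., \& Papp, G. (2018). Portfolio optimization under Expected Shortfall: contour maps of estimation error. \textit{Quantitative Finance}, 18(8), 1295--1313.
\bibitem{Chernoff} Chernoff, H. (1964). Estimation of the mode. \textit{Annals of the Institute of Statistical Mathematics}, 16, 31--41.
\bibitem{DM} Deo, A., \& Murthy, K. (2020). Optimizing tail risks using an importance sampling based extrapolation for heavy-tailed objectives. arXiv:2008.09818.
\bibitem{ELV} El Karoui, N., Lim, A. E. B., \& Vahn, G.-Y. (2011). Performance-based regularization in mean-CVaR portfolio optimization. arXiv:1111.2091.
\bibitem{Fonseca} Fonseca, X. (2026). Decision-aware evaluation of covariance estimators under heavy tails, with application to minimum-variance portfolios. arXiv:2606.27462.
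\bibitem{GP} Gaivoronski, A. A., \& Pflug, G. (2005). Value-at-risk in portfolio optimization: properties and computational approach. \textit{Journal of Risk}, 7(2), 1--31.
\bibitem{GLS} Gouri\'eroux, C., Laurent, J.-P., \& Scaillet, O. (2000). Sensitivity analysis of Values at Risk. \textit{Journal of Empirical Finance}, 7, 225--245.
\bibitem{Hill} Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. \textit{Annals of Statistics}, 3(5), 1163--1174.
\bibitem{KP} Kim, J., \& Pollard, D. (1990). Cube root asymptotics. \textit{Annals of Statistics}, 18(1), 191--219.
\bibitem{MR} Mainik, G., \& R\"uschendorf, L. (2010). On optimal portfolio diversification with respect to extreme risks. \textit{Finance and Stochastics}, 14(4), 593--623.
\bibitem{PD} Pardhi, S., \& Deo, A. (2027). Minimizing portfolio tail risk via extreme-value distributionally robust optimization. arXiv:2612.42477.
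\bibitem{vdV} van der Vaart, A. W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.
\bibitem{VW} van der Vaart, A. W., \& Wellner, J. A. (1996). \textit{Weak Convergence and Empirical Processes}. Springer.
\bibitem{Weissman} Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. \textit{Journal of the American Statistical Association}, 73, 812--815.
\bibitem{Wilks} Wilks, S. S. (1938). The large-sample distribution of the likelihood ratio for testing composite hypotheses. \textit{Annals of Mathematical Statistics}, 9(1), 60--62.
\end{thebibliography}
\end{document}
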